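# Hypothesis Testing through Untrusted Relays with Multiple Decision Centers under Expected-Rate Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study testing against independence over a two-hop network in which the relay and the receiver both decide. The observations are finite-valued and form a Markov chain under the null hypothesis. In the known optimal schemes, the receiver inherits the relay's type-II error exponent because it believes the relay's report. We ask how much of this gain survives if the relay may forge its message to suppress an alarm.

Allowing pre-shared secret keys, we determine the exact region of three exponents: the relay's, the receiver's with an honest relay, and the receiver's against the worst relay. The result covers all expected rates, key rates, and type-I error thresholds $\epsilon_1,\epsilon_2<1$. The first-hop exponent can be handed to the receiver in verifiable form, but each bit handed over uses one key bit and one bit of the second link, and is lost to the relay. For $\epsilon_1+\epsilon_2<1$ this tradeoff persists at arbitrarily large rates.

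For $K$ hops and keys of unrestricted size, we determine the exponents region when all relays may collude, and the last terminal's optimal exponent when at most one relay cheats. Over identical hops the latter stays bounded in $K$, whereas with honest relays it grows linearly.

## I. Introduction

In sensor networks that raise alarms, measurements often reach a decision center through relays that take measurements and decisions of their own. A relay may be compromised, or may belong to a party that prefers an incident to go unnoticed. The decision center then needs a bound on its missed-detection probability that holds whatever the relay sends.

For a single rate-limited link, Ahlswede and Csiszár [1] found the optimal type-II error exponent of testing against independence. The two-hop network with Markov observations was solved under maximum rate constraints in [2], [3]. Expected rate constraints were introduced in [4], and Hamad, Wigger, and Sarkiss [5] brought them to the two-hop network. For equal type-I error thresholds they showed that both decision centers attain their best exponents simultaneously. They later settled unequal thresholds and $K$ hops [6], [7].

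In these multi-hop results, the receiver's exponent is the sum of the exponents of the individual hops. The first hop contributes through a flag, by which the relay reports that its own test succeeded. A dishonest relay can always send this flag.

In this paper we ask whether the relay can *prove* that its test succeeded, and at what cost. Our results are as follows.

- For two hops we characterize the exponents region exactly (Theorem 1). The transmitter hides a secret token in its message, and the relay must use its observation to recover it. A token of rate $t$ certifies $t$ bits of exponent to the receiver and lowers the relay's own exponent by $t$.
- In [5]–[7] it is optimal to let the two centers' false alarms coincide as often as possible. For the tradeoff between the relay and a receiver that distrusts it, the opposite arrangement is optimal (Corollary 2), and it can be strictly better.
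- For $K$ hops and unrestricted keys we find the region of all $K$ exponents under collusion (Theorem 2), and the last terminal's exponent against a single cheating relay of unknown position (Theorem 3).

Several ingredients come from the authentication literature. Binding a secret to a noisy observation is the fuzzy commitment of Juels and Wattenberg [8]. Willems and Ignatenko [9] showed that the best false-acceptance exponent of key-based biometric authentication is a mutual information. In [10], [11], an identification rate and a key rate share one mutual information, and our splitting of the first hop is a testing analogue of that tradeoff. These models have no rate-limited second link to a decision center with its own observation. Our converses combine impersonation attacks in the spirit of Simmons [12] and Maurer [13] with the change of measure of Tyagi and Watanabe [14], applied to each pattern of decisions as in [7].

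Detection with adversaries has been studied for Byzantine sensors [15], for adversarial channels [16], and for networks with ideal signatures and unrestricted messages [17]. To our knowledge, the question above has not been considered.

*Notation:* Logarithms are binary, $x^+=\max\{x,0\}$, $h_b$ is the binary entropy function, $\oplus$ is bitwise addition, and $\mathrm{len}(\mathsf m)$ is the length of a bit-string. Typicality is as in [18].

## II. System Model

A transmitter $\mathrm T_X$, a relay $\mathrm R_Y$, and a receiver $\mathrm R_Z$ observe sequences $X^n,Y^n,Z^n$ over finite alphabets, where

$$
\begin{aligned}
\text{under }\mathcal H=0:&\quad (X^n,Y^n,Z^n)\sim\text{i.i.d. }P_{XY}P_{Z|Y},\\
\text{under }\mathcal H=1:&\quad (X^n,Y^n,Z^n)\sim\text{i.i.d. }P_XP_YP_Z .
\end{aligned}\tag{1}
$$

The three terminals also hold keys $S_0,S_1,S_2$, respectively. The keys are finite-valued and independent of the hypothesis and the observations. Their joint law is part of the code design, so they include any local randomness. The messages and decisions are

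$$
\begin{aligned}
\mathsf M_1&=\phi_1(X^n,S_0), & \hat{\mathcal H}_1&=g_1(\mathsf M_1,Y^n,S_1),\\
\mathsf M_2&=\phi_2(\mathsf M_1,Y^n,S_1), & \hat{\mathcal H}_2&=g_2(\mathsf M_2,Z^n,S_2),
\end{aligned}
$$

with $\mathsf M_1,\mathsf M_2\in\{0,1\}^\star$. We call the relay center 1 and the receiver center 2. With an honest relay, their error probabilities are

$$
\alpha_{i,n}=\Pr[\hat{\mathcal H}_i=1\mid\mathcal H=0],\qquad \beta_{i,n}=\Pr[\hat{\mathcal H}_i=0\mid\mathcal H=1].
$$

An *attack* replaces $\phi_2$ by an arbitrary randomized map from $(\mathsf M_1,Y^n,S_1)$ to $\{0,1\}^\star$. It may depend on the code and obeys no rate constraint. Define

$$
\bar\beta_{2,n}=\sup_{\text{attacks}}\Pr[\hat{\mathcal H}_2=0\mid\mathcal H=1].
$$

Our concern is the suppression of alarms. Type-I errors and expected message lengths are therefore evaluated under $\mathcal H=0$ with an honest relay.

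**Definition 1.** Fix $\epsilon_1,\epsilon_2\in[0,1)$, finite rates $R_1,R_2\ge0$, and a key rate $R_0\in[0,\infty]$. The *exponents region* $\mathcal E^*$ is the set of nonnegative triples $(\theta_1,\theta_2,\bar\theta_2)$ for which some sequence of codes satisfies, for $i=1,2$,

$$
\varlimsup_{n\to\infty}\tfrac1n\mathbb E[\mathrm{len}(\mathsf M_i)]\le R_i,\qquad
\varlimsup_{n\to\infty}\tfrac1n\log|\mathcal S_2|\le R_0,\qquad
\varlimsup_{n\to\infty}\alpha_{i,n}\le\epsilon_i,
$$

$$
\varliminf_{n\to\infty}\tfrac1n\log\frac1{\beta_{i,n}}\ge\theta_i,\qquad
\varliminf_{n\to\infty}\tfrac1n\log\frac1{\bar\beta_{2,n}}\ge\bar\theta_2 .
$$

Here $\mathcal S_2$ is the alphabet of the receiver's key.

For a pair $(A,B)\sim P_{AB}$, let

$$
\eta(r)=\max\{I(U;B):\ U\to A\to B,\ I(U;A)\le r\}.\tag{2}
$$

We write $\eta_1$ for the pair $(X,Y)$ and $\eta_2$ for $(Y,Z)$. The function $\eta$ is nondecreasing and concave [7, Lemma 1]. It satisfies $0\le\eta(r)\le r$ and equals $I(A;B)$ for $r\ge H(A)$. Hence it is 1-Lipschitz, and

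$$
t\mapsto t+\eta(r-t)\ \text{ is nondecreasing on }[0,r].\tag{3}
$$

**Remark 1.** Without keys and attacks, and for $\epsilon_1=\epsilon_2=\epsilon$, the exponents region is the rectangle [5, Theorem 1]

$$
\theta_1\le\eta_1\Big(\frac{R_1}{1-\epsilon}\Big),\qquad
\theta_2\le\eta_1\Big(\frac{R_1}{1-\epsilon}\Big)+\eta_2\Big(\frac{R_2}{1-\epsilon}\Big).
$$

## III. Coding and Decision Schemes

### A. A single-hop code

Our building block is a Wyner–Ziv code [18, Ch. 11]. Its index consists of a bin $V$ and a position $W$ within the bin.

**Lemma 1.** Let $(A^n,B^n)$ be i.i.d. $P_{AB}$. Fix $\rho\ge0$, $t\in[0,\eta(\rho)]$, and $\mu>0$, and put $\kappa=\lfloor n(t-\mu)^+\rfloor$. For all large $n$ there are a finite set $\mathcal V$, a randomized encoder $A^n\mapsto(V,W)\in\mathcal V\times\{0,1\}^\kappa$, and sets $\mathcal D(v,w)\subseteq\mathcal B^n$, disjoint in $w$ for each $v$, with the following properties. Writing $N=|\mathcal V|2^\kappa$:

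- (a) $N\le2^{n(\rho+\mu)}$;
- (b) $\Pr[B^n\in\mathcal D(V,W)]\to1$;
- (c) $P_B^n(\mathcal D(v,w))\le2^{-n(\eta(\rho)-\mu)}$ for all $(v,w)$;
- (d) $\Pr[(V,W)=(v,w)]\le2^{n\mu}/N$ for all $(v,w)$.

The proof is in Appendix A. We call this a $(\rho,t)$-code. For $t=0$ the position is empty and we write $\mathcal D(v)$.

### B. A basic two-hop scheme with a token

Choose $\mu>0$ and parameters $(\rho_1,\rho_2,t)$ with $\rho_1,\rho_2\ge0$ and

$$
0\le t\le\min\{R_0,\ \eta_1(\rho_1),\ \rho_2\}.\tag{4}
$$

Take a $(\rho_1,t)$-code for $(X,Y)$, with sets $\mathcal D_1$, and a $(\rho_2-t,0)$-code for $(Y,Z)$, with sets $\mathcal D_2$. The transmitter and the receiver share a uniform $\kappa$-bit string $\mathsf C$, the *token*. The relay's key holds only its local randomness.

$\underline{\mathrm T_X}$: It encodes $X^n$ into $(V,W)$ and sends $(V,W\oplus\mathsf C)$.

$\underline{\mathrm R_Y}$: It looks for the string $\hat W$ with $Y^n\in\mathcal D_1(V,\hat W)$. If there is none, it declares $\hat{\mathcal H}_1=1$ and sends an alarm flag. Otherwise it declares $\hat{\mathcal H}_1=0$, computes $\hat{\mathsf C}=\hat W\oplus(W\oplus\mathsf C)$, encodes $Y^n$ into $V'$ with the second code, and sends $(\hat{\mathsf C},V')$.

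$\underline{\mathrm R_Z}$: It declares $\hat{\mathcal H}_2=0$ if and only if it receives a pair $(\hat{\mathsf C},V')$ with $\hat{\mathsf C}=\mathsf C$ and $Z^n\in\mathcal D_2(V')$.

The token costs no rate on the first link. However, the relay must now try $2^\kappa$ candidate codewords, which weakens its own test. For $t=0$ the scheme reduces to the basic scheme of [2], [5].

### C. Variable-length coding

As in [5]–[7], we multiplex several versions of the basic scheme. The transmitter draws a *mode* $\mathcal I\subseteq\{1,2\}$ with probability $\sigma_{\mathcal I}$ and announces it with two flag bits, which the relay forwards. Centers outside $\mathcal I$ declare 1.

In mode $\emptyset$ nothing else is sent. In any other mode the terminals run the basic scheme with parameters $(\rho_{\mathcal I,1},\rho_{\mathcal I,2},t_{\mathcal I})$. The tokens of the different modes are prefixes of one shared uniform string. The receiver declares 1 on a malformed message or on a mode of probability zero.

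## IV. Results on the Exponents Region

**Definition 2.** Given $(\theta_1,\theta_2,\bar\theta_2)$, the parameters $(\rho_1,\rho_2,t)$ *serve* a set $\mathcal I\subseteq\{1,2\}$ if they satisfy (4) and

$$
\begin{aligned}
\theta_1&\le\eta_1(\rho_1)-t &&\text{if }1\in\mathcal I,\\
\theta_2&\le\eta_1(\rho_1)+\eta_2(\rho_2-t) &&\text{if }2\in\mathcal I,\\
\bar\theta_2&\le t+\eta_2(\rho_2-t) &&\text{if }2\in\mathcal I.
\end{aligned}\tag{5}
$$

**Theorem 1.** A nonnegative triple $(\theta_1,\theta_2,\bar\theta_2)$ lies in $\mathcal E^*$ if and only if there are a pmf $(\sigma_{\mathcal I})$ on the subsets of $\{1,2\}$ and, for each nonempty $\mathcal I$ with $\sigma_{\mathcal I}>0$, parameters $(\rho_{\mathcal I,1},\rho_{\mathcal I,2},t_{\mathcal I})$ serving $\mathcal I$, such that for $i=1,2$

$$
\sum_{\mathcal I\ni i}\sigma_{\mathcal I}\ge1-\epsilon_i,\qquad
\sum_{\mathcal I\neq\emptyset}\sigma_{\mathcal I}\,\rho_{\mathcal I,i}\le R_i .\tag{6}
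$$

*Proof:* The scheme of Section III is analyzed in Appendix B. The converse is proved in Appendix D. ∎

For $\bar\theta_2=0$ one can take $t=0$, which gives the rate-sharing regions of [5]–[7]. For $R_0=0$ one must take $t=0$, so without a key the first hop contributes nothing to $\bar\theta_2$.

We now consider the achievable pairs $(\theta_1,\bar\theta_2)$, meaning those with $(\theta_1,0,\bar\theta_2)\in\mathcal E^*$.

**Corollary 1.**

1. If $\epsilon_1=\epsilon_2=0$, a nonnegative pair is achievable if and only if $\theta_1\le\eta_1(R_1)$ and
$$
\bar\theta_2\le t+\eta_2(R_2-t),\qquad t=\min\{R_0,\ R_2,\ \eta_1(R_1)-\theta_1\}.
$$
2. Let $R_0\ge I(X;Y)$, $R_1\ge H(X)$, and $R_2\ge H(Y)+I(X;Y)$. A nonnegative pair is achievable if and only if $\theta_1\le I(X;Y)$ and
$$
\begin{aligned}
\theta_1+\bar\theta_2&\le I(X;Y)+I(Y;Z)&&\text{when }\epsilon_1+\epsilon_2<1,\\
\bar\theta_2&\le I(X;Y)+I(Y;Z)&&\text{when }\epsilon_1+\epsilon_2\ge1.
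\end{aligned}
$$

*Proof:* In part 1, (6) forces $\sigma_{\{1,2\}}=1$, and by (3) the largest admissible $t$ is best.

In part 2, the individual bounds follow from (4) and (5). If $\epsilon_1+\epsilon_2<1$, then $\sigma_{\{1,2\}}>0$, and adding the first and last lines of (5) gives the sum bound. It is attained with $\sigma_{\{1,2\}}=1$ and $t=I(X;Y)-\theta_1$. If $\epsilon_1+\epsilon_2\ge1$, use only mode $\{1\}$ with $t=0$ and mode $\{2\}$ with $t=I(X;Y)$. ∎

The sum bound has a simple cause. Whatever the relay learns about $X^n$ helps it to test, and also helps it to fabricate a sequence $Y^n$ that would pass. The two centers must therefore divide the first-hop exponent, which in Remark 1 each of them obtains in full.

**Corollary 2.** Every achievable pair $(\theta_1,\bar\theta_2)$ is achievable with

$$
\sigma_{\{1,2\}}=(1-\epsilon_1-\epsilon_2)^+,\quad
\sigma_{\{1\}}=\min\{1-\epsilon_1,\epsilon_2\},\quad
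\sigma_{\{2\}}=\min\{1-\epsilon_2,\epsilon_1\}.\tag{7}
$$

*Proof:* Parameters serving a set also serve its subsets. By concavity, two modes serving the same set can be merged by averaging their parameters. We may thus assume that center $i$ is served with probability exactly $1-\epsilon_i$, so that $\sigma_{\{1,2\}}-\sigma_\emptyset=1-\epsilon_1-\epsilon_2$.

Suppose $\delta=\min\{\sigma_{\{1,2\}},\sigma_\emptyset\}>0$. Let $(\rho_1,\rho_2,t)$ be the parameters of mode $\{1,2\}$, and put $\lambda=t/\eta_1(\rho_1)$, with $0/0=0$. Concavity gives

$$
\eta_1(\lambda\rho_1)\ge t,\qquad \eta_1((1-\lambda)\rho_1)\ge\eta_1(\rho_1)-t.
$$

Hence, for $\theta_2=0$, the parameters $((1-\lambda)\rho_1,0,0)$ serve $\{1\}$ and $(\lambda\rho_1,\rho_2,t)$ serve $\{2\}$. Remove probability $\delta$ from each of the modes $\{1,2\}$ and $\emptyset$, and give $\delta$ to each of these two new modes. Both sums in (6) are unchanged, and merging yields (7). ∎

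Under (7), the centers raise a false alarm together with asymptotic probability $(\epsilon_1+\epsilon_2-1)^+$. This is the smallest value compatible with individual probabilities $\epsilon_1$ and $\epsilon_2$. The schemes of [5] use the largest value, $\min\{\epsilon_1,\epsilon_2\}$.

### A. Numerical example

Let $X$ be a uniform bit. Obtain $Y$ by erasing $X$ with probability $1/2$, and $Z$ by erasing $Y$ with probability $1/2$, using a new erasure symbol. Then $\eta_1(r)=\frac12\min\{r,1\}$ and $\eta_2(r)=\frac12\min\{r,\frac32\}$.

Take $\epsilon_1=\epsilon_2=1/4$ and $(R_0,R_1,R_2)=(0.5,1,0.3)$. Every mode can use $\rho_1=1$, and (5)–(6) give $\bar\theta_2\le0.4$. A mode that serves the receiver with $t\le\bar\theta_2$ needs $\rho_2=2\bar\theta_2-t$. The best choices are $t=\bar\theta_2$ in mode $\{2\}$ and $t=\min\{\bar\theta_2,\frac12-\theta_1\}$ in mode $\{1,2\}$. By Corollary 2, the optimal tradeoff is

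$$
\bar\theta_2=\min\{0.4,\ 0.44-0.4\,\theta_1\},\qquad 0\le\theta_1\le0.5 .
$$

| Receiver's exponent | $\theta_1=0.1$ | $\theta_1=0.3$ | $\theta_1=0.5$ |
|---|---|---|---|
| $\bar\theta_2$ without a key | 0.20 | 0.20 | 0.20 |
| $\bar\theta_2$ with modes $\emptyset$ and $\{1,2\}$ only | 0.40 | 0.30 | 0.20 |
| optimal $\bar\theta_2$ | 0.40 | 0.32 | 0.24 |
| optimal $\theta_2$ (trusted relay) | 0.70 | 0.70 | 0.70 |

A single version of the basic scheme is optimal in [5] for equal thresholds. Here it is strictly suboptimal.

## V. Extension to $K$ Hops

Let $K\ge2$. Terminal $\ell\in\{0,\dots,K\}$ observes a sequence $Y_\ell^n$ over a finite alphabet and holds a key $S_\ell$, now of unrestricted size. The observations are i.i.d. over time. They form a Markov chain $Y_0\to\cdots\to Y_K$ under $\mathcal H=0$ and are independent, with the same marginals, under $\mathcal H=1$.

Terminal 0 computes $\mathsf M_1$ from $(Y_0^n,S_0)$. Terminal $\ell\ge1$ computes its decision, and for $\ell<K$ the message $\mathsf M_{\ell+1}$, from $(\mathsf M_\ell,Y_\ell^n,S_\ell)$. Expected rates $R_\ell$ and thresholds $\epsilon_\ell\in[0,1)$ are imposed as in Definition 1, with all relays honest. Let $\eta_\ell$ be the function (2) for the pair $(Y_{\ell-1},Y_\ell)$.

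### A. Colluding relays

Suppose each center trusts only the transmitter. An attack on center $k\ge2$ is any randomized map from $\mathsf M_1$ and the keys and observations of relays $1,\dots,k-1$ to $\mathsf M_k$. Let $\bar\theta_k$ denote the type-II exponent of center $k$ under the worst attack, with $\bar\theta_1=\theta_1$.

**Theorem 2.** A nonnegative tuple $(\bar\theta_1,\dots,\bar\theta_K)$ is achievable if and only if there are a pmf $(\sigma_{\mathcal I})$ on the subsets of $\{1,\dots,K\}$ and rates $\rho_{\mathcal I,i}\ge0$ that satisfy (6) for $i=1,\dots,K$ and have the following property. For each nonempty $\mathcal I$ with $\sigma_{\mathcal I}>0$ there are $t_1,\dots,t_K\ge0$, depending on $\mathcal I$, with

$$
\sum_{i\ge1}t_i\le\eta_1(\rho_{\mathcal I,1}),\qquad \sum_{i\ge k}t_i\le\rho_{\mathcal I,k}\quad\text{for all }k\ge2,
$$

$$
\bar\theta_1\le t_1\ \text{ if }1\in\mathcal I,\qquad
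\bar\theta_k\le t_k+\eta_k\Big(\rho_{\mathcal I,k}-\sum_{i\ge k}t_i\Big)\ \text{ if }k\in\mathcal I,\ k\ge2 .
$$

*Proof:* See Appendices B and D. ∎

If $\sum_k\epsilon_k<1$, the mode $\{1,\dots,K\}$ has positive probability, and therefore

$$
\bar\theta_1+\sum_{k=2}^K\big(\bar\theta_k-I(Y_{k-1};Y_k)\big)^+\le I(Y_0;Y_1).
$$

At sufficiently large rates this inequality describes the whole region.

### B. A single cheating relay

Now let only terminal $K$ decide, with threshold $\epsilon\in[0,1)$. At most one relay $j$ cheats, using its own $(\mathsf M_j,Y_j^n,S_j)$. The type-II error probability is maximized over $j$ and over the attacks of relay $j$.

**Theorem 3.** Put $r_\ell=R_\ell/(1-\epsilon)$. The largest achievable exponent is $\vartheta_K$, where $\vartheta_0=0$ and

$$
s_\ell=\min\{\vartheta_{\ell-1},r_\ell\},\qquad \vartheta_\ell=s_\ell+\eta_\ell(r_\ell-s_\ell).\tag{8}
$$

*Proof:* See Appendices C and D. ∎

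For identical hops, with $\eta_\ell=\eta$ and $r_\ell=r>0$, the recursion reads $\vartheta_\ell=\vartheta_{\ell-1}+\eta(r-\vartheta_{\ell-1})$. Concavity gives $\eta(x)\ge x\,\eta(r)/r$ on $[0,r]$, so

$$
r\Big[1-\Big(1-\frac{\eta(r)}r\Big)^K\Big]\le\vartheta_K\le r .
$$

With honest relays the optimal exponent is $K\eta(r)$ [7]. When $\eta(r)>0$, one untrusted relay thus replaces linear growth by geometric convergence to $r$.

## VI. Conclusion

We characterized the exponents region of two-hop testing against independence with Markov observations, expected rate constraints, and an untrusted relay. A secret key lets the receiver use the first hop, but on blocks where both centers test, it does so at the relay's expense. The same method solves two $K$-hop problems. For $K>2$ we have not treated limited keys, nor the joint region of all centers when only one relay cheats.

## References

[1] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, 1986.

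[2] S. Salehkalaibar, M. Wigger, and L. Wang, "Hypothesis testing over the two-hop relay network," arXiv:1708.05198.

[3] D. Cao, L. Zhou, and V. Y. F. Tan, "Strong converse for hypothesis testing against independence over a two-hop network," arXiv:1808.05366.

[4] S. Salehkalaibar and M. Wigger, "Distributed hypothesis testing with variable-length coding," arXiv:2005.08610.

[5] M. Hamad, M. Wigger, and M. Sarkiss, "Two-hop network with multiple decision centers under expected-rate constraints," arXiv:2105.05917.

[6] M. Hamad, M. Wigger, and M. Sarkiss, "Optimal exponents in cascaded hypothesis testing under expected rate constraints," arXiv:2106.12299.

[7] M. Hamad, M. Wigger, and M. Sarkiss, "Multi-hop network with multiple decision centers under expected-rate constraints," arXiv:2208.14243.

[8] A. Juels and M. Wattenberg, "A fuzzy commitment scheme," in *Proc. ACM CCS*, 1999.

[9] F. M. J. Willems and T. Ignatenko, "Authentication based on secret-key generation," in *Proc. IEEE ISIT*, 2012.

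[10] T. Ignatenko and F. M. J. Willems, "Fundamental limits for privacy-preserving biometric identification systems that support authentication," *IEEE Trans. Inf. Theory*, 2015.

[11] K. Kittichokechai and G. Caire, "Secret key-based identification and authentication with a privacy constraint," *IEEE Trans. Inf. Theory*, 2016.

[12] G. J. Simmons, "Authentication theory/coding theory," in *Proc. CRYPTO*, 1984.

[13] U. M. Maurer, "Authentication theory and hypothesis testing," *IEEE Trans. Inf. Theory*, 2000.

[14] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, 2020.

[15] S. Marano, V. Matta, and L. Tong, "Distributed detection in the presence of Byzantine attacks," *IEEE Trans. Signal Process.*, 2009.

[16] E. Modak, N. Sangwan, M. Bakshi, B. K. Dey, and V. M. Prabhakaran, "Hypothesis testing for adversarial channels: Chernoff–Stein exponents," arXiv:2304.14166.

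[17] A. Mallick and I. Chebolu, "What information survives authenticated Byzantine communication?" arXiv:2611.30473.

[18] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

## Appendix A: Proof of Lemma 1

Let $U$ attain $\eta(\rho)$ in (2), and set $|\mathcal V|=\lceil2^{n(I(U;A)+\mu/2)-\kappa}\rceil$. Since $\kappa\le nI(U;B)\le nI(U;A)$,

$$
2^{n(I(U;A)+\mu/2)}\le N\le2^{n(I(U;A)+\mu/2)+1},
$$

which gives (a).

Draw $N$ codewords i.i.d. from $P_U^n$. The encoder picks the first codeword that is jointly $\delta'$-typical with $A^n$, or a uniformly random one if there is none. Let $\delta>\delta'$. By the covering and conditional typicality lemmas [18], the chosen codeword is jointly $\delta$-typical with $B^n$ with probability tending to 1.

By the joint typicality lemma we can take $\delta$ so small that every fixed $u^n$ is jointly typical with $A^n$ with probability at most $2^{-n(I(U;A)-\mu/4)}$, and with $B^n$ with probability at most $2^{-n(I(U;B)-\mu/4)}$.

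Label the codewords by an independent, uniformly random bijection onto $\mathcal V\times\{0,1\}^\kappa$. Let $\mathcal D(v,w)$ contain the sequences that are jointly $\delta$-typical with codeword $(v,w)$ and with no other codeword of bin $v$. Then (c) holds for every codebook and labelling. So does (d), because each index is chosen with probability at most $2^{-n(I(U;A)-\mu/4)}+1/N$.

It remains to show (b). The codebook is independent of $B^n$, so on average at most $N2^{-n(I(U;B)-\mu/4)}$ codewords are jointly typical with $B^n$. Any codeword other than the chosen one lies in the chosen bin with probability at most $2^\kappa/N$. A second typical codeword in that bin is impossible if $\kappa=0$, and otherwise has probability at most

$$
2^{\kappa-n(I(U;B)-\mu/4)}\le2^{-3n\mu/4}.
$$

Thus (b) holds on average, and hence for some codebook and labelling. ∎

## Appendix B: Analysis of the Schemes for Theorems 1 and 2

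### A. Two hops

Fix parameters as in Theorem 1. In mode $\mathcal I$, message $\mathsf M_i$ has at most $n(\rho_{\mathcal I,i}+\mu)+O(1)$ bits by (a). The receiver's key has at most $nR_0$ bits. By (b), center $i$ declares 0 under $\mathcal H=0$ with probability at least $\sum_{\mathcal I\ni i}\sigma_{\mathcal I}-o(1)$.

Now let $\mathcal H=1$. In a mode containing 1, with parameters $(\rho_1,\rho_2,t)$, property (c) and a union bound over $\hat W$ show that the relay declares 0 with probability at most

$$
2^\kappa\,2^{-n(\eta_1(\rho_1)-\mu)}\le2^{-n(\theta_1-\mu)}.
$$

In a mode containing 2, with an honest relay, the receiver declares 0 only if $Y^n\in\mathcal D_1(V,W)$ and $Z^n\in\mathcal D_2(V')$. Applying (c) twice gives $\beta_{2,n}\le2^{-n(\theta_2-2\mu)}$.

Next consider an attack. Given the mode and the key $S_2$, the map $(V,W)\mapsto(V,W\oplus\mathsf C)$ is a bijection. By (d) there is therefore a pmf $\nu$, a mixture of one uniform pmf per mode, such that

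$$
\Pr[S_2=s,\ \mathsf M_1=\mathsf m]\le2^{n\mu}\Pr[S_2=s]\,\nu(\mathsf m)\qquad\text{for all }s,\mathsf m.\tag{9}
$$

Under $\mathcal H=1$, the variables $(S_2,\mathsf M_1)$, $(Y^n,S_1)$, and $Z^n$ are independent. At the cost of a factor $2^{n\mu}$, we may thus treat the forged message as independent of $(S_2,Z^n)$.

A fixed message is either rejected outright or names a mode containing 2, a token, and an index. If the named mode has parameters $(\rho_1,\rho_2,t)$, the message is accepted with probability at most $2^{-\kappa}2^{-n(\eta_2(\rho_2-t)-\mu)}$. This holds whether or not the named mode is the true one. Hence

$$
\bar\beta_{2,n}\le2\cdot2^{-n(\bar\theta_2-3\mu)}.
$$

Letting $\mu\downarrow0$ sufficiently slowly with $n$ proves achievability in Theorem 1.

### B. Colluding relays

Use independent tokens for different modes. In mode $\mathcal I$, the first hop uses a $(\rho_{\mathcal I,1},\sum_{k\ge2}t_k)$-code. Cut its token into pieces $\mathsf C_2,\dots,\mathsf C_K$ with lengths proportional to $t_2,\dots,t_K$, up to rounding. Piece $\mathsf C_k$ has between $n(t_k-\mu)-O(1)$ and $nt_k+O(1)$ bits. It is known only to terminals 0 and $k$.

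Relay 1 decodes and decides as in Section III-B, and all flags are forwarded. Link $k\ge2$ carries $\hat{\mathsf C}_k,\dots,\hat{\mathsf C}_K$ and the index of a $(\rho_{\mathcal I,k}-\sum_{i\ge k}t_i,\,0)$-code for $(Y_{k-1},Y_k)$. A center $k\ge2$ declares 0 if and only if $k\in\mathcal I$, $\hat{\mathsf C}_k=\mathsf C_k$, and $Y_k^n$ lies in the set of the received index.

The rates, the type-I errors, and the exponent of center 1 are bounded as above. Inequality (9) holds with $S_2$ replaced by the collection of all tokens. At the cost of $2^{n\mu}$, any message forged by relays $1,\dots,k-1$ is therefore independent of $Y_k^n$ and of the pieces held by center $k$. By (c), its acceptance probability is at most $2^{-n(\bar\theta_k-3\mu)+O(1)}$, including that cost. Letting $\mu\downarrow0$ completes the proof. ∎

## Appendix C: The Scheme for Theorem 3 and Its Analysis

Set $T_K=\vartheta_K$ and $T_{\ell-1}=\min\{T_\ell,s_\ell\}$. Then $T_0=0$ and $T_\ell\le\vartheta_\ell$ for all $\ell$. Either $T_{\ell-1}=T_\ell$ or $T_{\ell-1}=s_\ell$, and in both cases (8) gives

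$$
0\le T_\ell-T_{\ell-1}\le\eta_\ell(r_\ell-T_{\ell-1}).
$$

Hop $\ell$ can thus use an $(r_\ell-T_{\ell-1},\,T_\ell-T_{\ell-1})$-code, whose index we call $(V_\ell,W_\ell)$. Terminals $\ell-1$ and $K$ share an independent uniform token $\mathsf C_\ell$ of the same length $\kappa_\ell$ as $W_\ell$.

With probability $\epsilon$ the transmitter sends only an alarm flag. Relays forward this flag, and also send it on malformed input. Otherwise,

$$
\mathsf M_\ell=(\hat{\mathsf C}_1,\dots,\hat{\mathsf C}_{\ell-1},\ V_\ell,\ W_\ell\oplus\mathsf C_\ell).
$$

Terminal $\ell$ finds $\hat W_\ell$ with $Y_\ell^n\in\mathcal D_\ell(V_\ell,\hat W_\ell)$, and draws $\hat W_\ell$ uniformly if there is none. It obtains $\hat{\mathsf C}_\ell$ by adding $\hat W_\ell$ to the last entry of $\mathsf M_\ell$. The receiver declares 0 if and only if it obtains $\hat{\mathsf C}_\ell=\mathsf C_\ell$ for all $\ell$.

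Without the alarm flag, link $\ell$ carries at most $n(r_\ell+\mu)+O(1)$ bits. By (b), the type-I error probability tends to $\epsilon$.

Let $\mathcal H=1$ and let relay $j$ cheat. Write $O_\ell$ for $Y_\ell^n$ together with the encoding and decoding randomness of terminal $\ell$. The $O_\ell$ and the tokens are mutually independent.

*Hops $1,\dots,j$.* Unless it receives the alarm flag, relay $j$ receives $V_j$ and $\Delta\oplus(\mathsf C_1,\dots,\mathsf C_j)$, where

$$
\Delta=(\hat W_1\oplus W_1,\ \dots,\ \hat W_{j-1}\oplus W_{j-1},\ W_j).
$$

Here $(V_\ell,W_\ell)$ is a function of $O_{\ell-1}$, and $\hat W_\ell$ is a function of $(V_\ell,O_\ell)$. For fixed $O_\ell$, summing (d) over the bins shows that $\hat W_\ell\oplus W_\ell$ takes any given value with probability at most $2^{n\mu-\kappa_\ell}$. Averaging over $O_0,O_1,\dots,O_{j-1}$ in this order gives

$$
\Pr[V_j=v,\ \Delta=d]\le\frac{2^{jn\mu}}{|\mathcal V_j|\,2^{\kappa_1+\cdots+\kappa_j}} .
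$$

As in (9), at the cost of a factor $2^{jn\mu}$ we may treat everything relay $j$ knows as independent of $(\mathsf C_1,\dots,\mathsf C_j)$. When it receives the alarm flag, this independence is exact. It therefore forwards all $j$ tokens correctly with probability at most $2^{jn\mu-(\kappa_1+\cdots+\kappa_j)}$.

*Hops $j+1,\dots,K$.* Let $\ell>j$. Condition on all tokens and on everything at terminals $0,\dots,\ell-1$. Then $\hat{\mathsf C}_\ell=\mathsf C_\ell$ requires $\hat W_\ell$ to take one specified value, for a specified bin. By (c) and the uniform fallback, this has probability at most $2\cdot2^{-\kappa_\ell}$.

Multiplying these bounds, the type-II error probability is at most $2^{Kn\mu+K-\sum_\ell\kappa_\ell}$. Since $\sum_\ell\kappa_\ell\ge n(\vartheta_K-K\mu)-K$, letting $\mu\downarrow0$ completes the proof. ∎

## Appendix D: Converse Proofs

We use the notation of Section V, with $(Y_0,Y_1,Y_2)=(X,Y,Z)$ for two hops. Let $S=(S_0,\dots,S_K)$ and $S_i^k=(S_i,\dots,S_k)$. A tilde marks quantities computed under a law $\tilde P$.

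### A. A single-letter bound

**Lemma 2.** Under $P$, let $(A^n,B^n)$ be i.i.d. $P_{AB}$ and independent of $S$, and let $M\to(S,A^n)\to B^n$, with all variables finite-valued. If $D(\tilde P\|P)\le c$, then

$$
\tilde I(S,M;B^n)\le n\,\eta\big(\tilde H(M|S)/n\big)+o(n),
$$

where the $o(n)$ term depends only on $c$, $|\mathcal A|$, and $|\mathcal B|$.

*Proof:* Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Let $\pi$ be the law under $\tilde P$ of

$$
U=(S,M,A^{J-1},B^{J-1},J),\qquad A=A_J,\qquad B=B_J.
$$

The chain rule gives $\tilde I(S,M;B^n)\le nI_\pi(U;B)$ and

$$
\begin{aligned}
nI_\pi(U;A)&\le nD(\pi_{AB|U}\|P_{AB}\,|\,\pi_U)
=D(\tilde P_{A^nB^n|SM}\|P_{AB}^n\,|\,\tilde P_{SM})\\
&=\tilde I(M;A^n,B^n|S)+D(\tilde P_{A^nB^n|S}\|P^n_{AB}\,|\,\tilde P_S)\\
&\le\tilde H(M|S)+c .
\end{aligned}
$$

The chain rule and the convexity of divergence also give

$$
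nD(\pi_A\|P_A)\le D(\tilde P_{A^n}\|P_A^n)\le c,
$$

$$
nD(\pi_{B|UA}\|P_{B|A}\,|\,\pi_{UA})\le D(\tilde P_{B^n|SMA^n}\|P_{B|A}^n\,|\,\tilde P_{SMA^n})\le c,
$$

where the last step uses the Markov chain under $P$. By Pinsker's inequality, $\pi$ is within total variation $\gamma=\sqrt{2c/n}$ of $\pi^*=P_A\,\pi_{U|A}\,P_{B|A}$.

Couple the two laws maximally and condition on whether the two samples agree. For $\gamma\le1/2$ this shows that each of $H(A)$, $H(A|U)$, $H(B)$, $H(B|U)$ differs between $\pi$ and $\pi^*$ by at most

$$
f=h_b(\gamma)+\gamma\log(|\mathcal A||\mathcal B|),
$$

regardless of the alphabet of $U$. Since $I_{\pi^*}(U;B)\le\eta(I_{\pi^*}(U;A))$ and $\eta$ is nondecreasing and 1-Lipschitz,

$$
I_\pi(U;B)\le\eta\big(\tilde H(M|S)/n\big)+c/n+4f .\qquad∎
$$

### B. Change of measure and attacks

Fix a sequence of codes that meets the constraints. Let $P$ be the law under $\mathcal H=0$ with honest relays. Let $\mathcal G_{\mathcal I}$ be the event that exactly the centers in $\mathcal I$ declare 0. Pass to a subsequence along which $P(\mathcal G_{\mathcal I})\to\sigma_{\mathcal I}$ for all $\mathcal I$, and

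$$
\tfrac1n\mathbb E[\mathrm{len}(\mathsf M_\ell)\mid\mathcal G_{\mathcal I}]\to\rho_{\mathcal I,\ell}\qquad\text{whenever }\sigma_{\mathcal I}>0 .
$$

These limits are finite, and the type-I and rate constraints imply (6).

Fix a nonempty $\mathcal I$ with $\sigma_{\mathcal I}>0$. Write $\rho_\ell=\rho_{\mathcal I,\ell}$ and $\tilde P=P(\cdot\mid\mathcal G_{\mathcal I})$. For large $n$, $D(\tilde P\|P)=-\log P(\mathcal G_{\mathcal I})$ is at most a constant $c$. A bit-string of expected length $L$ has entropy at most $L+\log(e(L+1))$, so $\tilde H(\mathsf M_\ell)\le n\rho_\ell+o(n)$.

All mutual informations below are therefore $O(n)$. Passing to a further subsequence, we write $\mathsf i(\cdot\,;\cdot\,|\,\cdot)$ for the limit of $\frac1n\tilde I(\cdot\,;\cdot\,|\,\cdot)$. We need four facts.

*Markov chains survive.* If $F\to G\to G'$ under $P$, then

$$
\tilde I(F;G'|G)\le D(\tilde P_{G'|FG}\|P_{G'|FG}\,|\,\tilde P_{FG})\le c,\quad\text{so}\quad\mathsf i(F;G'|G)=0.\tag{10}
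$$

*Information about the keys uses up rate.* Define $\tau_\ell=\mathsf i(S;\mathsf M_\ell)\le\rho_\ell$. Under $P$ we have $\mathsf M_\ell\to(S,Y_{\ell-1}^n)\to Y_\ell^n$, so Lemma 2 yields

$$
e_\ell:=\mathsf i(S,\mathsf M_\ell;Y_\ell^n)\le\eta_\ell(\rho_\ell-\tau_\ell).\tag{11}
$$

*A bound on the type-II error.* For any variable $G$ and pmf $Q_G$, the inequality $D(\tilde P_{Y_k^n}\|P^n_{Y_k})\le c$ gives

$$
D(\tilde P_{GY_k^n}\|Q_GP^n_{Y_k})\le D(\tilde P_G\|Q_G)+\tilde I(G;Y_k^n)+c.\tag{12}
$$

Let $k\in\mathcal I$, and let $Q$ be the law under $\mathcal H=1$, with or without an attack by relays before $k$. Let $G$ consist of $\mathsf M_k$, $S_k$, and possibly other keys. Under $Q$, the sequence $Y_k^n$ is independent of $G$. Under $\tilde P$, center $k$ declares 0 with probability one. Data processing and (12) give

$$
-\log Q(\hat{\mathcal H}_k=0)\le D(\tilde P_G\|Q_G)+\tilde I(G;Y_k^n)+c.\tag{13}
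$$

*Attacks by sampling.* Let $F$ be a possibly empty part of $(S,\mathsf M_1)$ that the attackers know, and let them draw $\mathsf M_k$ from $\tilde P_{\mathsf M_k|F}$. The pair $(S,\mathsf M_1)$ has the same law under both hypotheses. For any collection $S'$ of keys, we therefore have

$$
D(\tilde P_{S'\mathsf M_k}\|Q_{S'\mathsf M_k})
\le D(\tilde P_{S'F\mathsf M_k}\|P_{S'F}\tilde P_{\mathsf M_k|F})
\le\tilde I(S';\mathsf M_k|F)+c.\tag{14}
$$

Finally, define

$$
a_1=\mathsf i(S_1,\mathsf M_1;Y_1^n),\qquad a_k=\mathsf i(S_k;Y_1^n\mid\mathsf M_1,S_1^{k-1})\quad(k\ge2).
$$

The chain rule and (11) give the first statement below. The second is (13) with $G=(S_1,\mathsf M_1)$, for which $Q_G=P_G$:

$$
\sum_{k=1}^Ka_k\le\eta_1(\rho_1),\qquad \theta_1\le a_1\ \text{ if }1\in\mathcal I.\tag{15}
$$

### C. Converse to Theorem 1

Let $b=\mathsf i(S_2;\mathsf M_2)$, so that $b\le\min\{R_0,\tau_2\}$. Put $t=\min\{a_2,b\}$. By (15), condition (4) holds, and $\theta_1\le\eta_1(\rho_1)-t$ if $1\in\mathcal I$.

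Suppose $2\in\mathcal I$. We apply (13) with $G=(S_2,\mathsf M_2)$. By (11),

$$
\mathsf i(G;Z^n)\le\eta_2(\rho_2-\tau_2)\le\eta_2(\rho_2-t).
$$

An honest relay computes $\mathsf M_2$ by the same map under $\tilde P$ and $Q$. Data processing and (12) then give

$$
D(\tilde P_G\|Q_G)\le D(\tilde P_{S\mathsf M_1Y^n}\|P_{S\mathsf M_1}P_Y^n)\le\tilde I(S,\mathsf M_1;Y^n)+2c .
$$

With (11), this yields $\theta_2\le\eta_1(\rho_1)+\eta_2(\rho_2-t)$.

For a dishonest relay we use (14) twice. With $F$ empty, $D(\tilde P_G\|Q_G)\le nb+o(n)$. With $F=(S_1,\mathsf M_1)$, since $\mathsf M_2$ is a function of $(F,Y^n)$ under $\tilde P$,

$$
D(\tilde P_G\|Q_G)\le\tilde I(S_2;Y^n\mid S_1,\mathsf M_1)+c=na_2+o(n).
$$

The receiver must withstand both attacks, so $\bar\theta_2\le t+\eta_2(\rho_2-t)$. Thus $(\rho_1,\rho_2,t)$ serves $\mathcal I$. ∎

### D. Converse to Theorem 2

For $1\le\ell<k$, the following Markov chain holds under $P$:

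$$
S_k\to(S_1^{k-1},\mathsf M_\ell,Y_\ell^n)\to\mathsf M_k.\tag{16}
$$

Indeed, $\mathsf M_k$ is a function of the middle variables and of $Y_{\ell+1}^n,\dots,Y_{k-1}^n$. Given $Y_\ell^n$, these sequences are independent of $(S,\mathsf M_\ell)$.

For $k\ge2$ define

$$
b_k=\mathsf i(S_k;\mathsf M_k\mid S_1^{k-1}),\quad
w_k=\mathsf i(S_1^k,\mathsf M_k;Y_k^n),\quad
u_k=\mathsf i(S_{k+1}^K;Y_k^n\mid S_1^k,\mathsf M_k).
$$

Set $t_1=a_1$ and $t_k=\min\{a_k,b_k\}$ for $k\ge2$. The conditions of Theorem 2 on the first hop and the first center follow from (15).

Let $k\in\mathcal I$ with $k\ge2$. Apply (13) with $G=(S_1^k,\mathsf M_k)$, and (14) once with $F=S_1^{k-1}$ and once with $F=(\mathsf M_1,S_1^{k-1})$. By (10) and (16) with $\ell=1$, we have $\mathsf i(S_k;\mathsf M_k\mid\mathsf M_1,S_1^{k-1})\le a_k$. The two attacks therefore give

$$
\bar\theta_k\le t_k+w_k.\tag{17}
$$

Now take any $k\ge2$. For $i>k$, (10) and (16) give $b_i\le\mathsf i(S_i;\mathsf M_k,Y_k^n\mid S_1^{i-1})$. Summing with the chain rule,

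$$
\sum_{i\ge k}t_i\le\sum_{i\ge k}b_i\le\mathsf i(S_k^K;\mathsf M_k\mid S_1^{k-1})+u_k\le\tau_k+u_k .
$$

By (11), $w_k+u_k\le\eta_k(\rho_k-\tau_k)\le\rho_k-\tau_k$. Hence $\sum_{i\ge k}t_i\le\tau_k+u_k\le\rho_k$. Since $\eta_k$ is 1-Lipschitz and nondecreasing,

$$
w_k\le\eta_k(\rho_k-\tau_k)-u_k\le\eta_k(\rho_k-\tau_k-u_k)\le\eta_k\Big(\rho_k-\sum_{i\ge k}t_i\Big).
$$

Together with (17), this establishes the remaining conditions. ∎

### E. Converse to Theorem 3

Only terminal $K$ decides, so we take $\mathcal I=\{K\}$. Then $\sigma_{\mathcal I}\ge1-\epsilon$ and $\rho_\ell\le r_\ell$. Let $\theta$ be an achievable exponent, and write $D_\ell=D(\tilde P_{S\mathsf M_\ell}\|Q_{S\mathsf M_\ell})$.

We have $D_1\le c$. If relay $\ell$ is honest, data processing and (12) give $D_{\ell+1}\le D_\ell+ne_\ell+o(n)$. If relay $m-1$ uses the attack in (14) with $F$ empty, then $D_m\le n\tau_m+o(n)$. Applying (13) with $G=(S,\mathsf M_K)$, first without an attack and then with each of these attacks, yields

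$$
\theta\le\sum_{\ell=1}^Ke_\ell,\qquad \theta\le\tau_m+\sum_{\ell=m}^Ke_\ell\quad(2\le m\le K).
$$

The smallest of these bounds equals $x_K$, where $x_0=0$ and $x_\ell=\min\{x_{\ell-1},\tau_\ell\}+e_\ell$.

We show by induction that $x_\ell\le\vartheta_\ell$. Suppose $x_{\ell-1}\le\vartheta_{\ell-1}$, and put $y=\min\{x_{\ell-1},\tau_\ell\}$. Then $y\le s_\ell$, because $\tau_\ell\le r_\ell$. By (11) and (3),

$$
x_\ell\le y+\eta_\ell(r_\ell-y)\le s_\ell+\eta_\ell(r_\ell-s_\ell)=\vartheta_\ell .
$$

Hence $\theta\le x_K\le\vartheta_K$. ∎
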